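\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The price of scalar damping in terminally constrained\\ flow-based generative models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well gradient guidance with a scalar damping factor can solve the terminal optimal control problem that Gao, Li and Li formulated for flow-based generative models. We work in continuous time with an exact flow map, a constant control weight, a velocity field with a fixed positive Lipschitz bound, and affine constraints. The stiffness \(L\) bounds the squared norm of the constraint matrix divided by the weight. The \emph{price} of a scheme is the worst-case ratio, over all dimensions, of its expected cost to the optimal one.
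Theoretically, we show that the best nonnegative damping has price of exact order \((\log L)^{3/2}\), even if it is chosen for each sample with full knowledge of the problem. The order is \((\log L)^{5/4}\) for gradient velocity fields and \(\log L\) for affine ones. The lower bounds come from flows with straight trajectories, which in the gradient case are optimal transport interpolations.
Algorithmically, an explicit exponential schedule on a terminal window attains each order. The TOCFlow damping of Gao, Li and Li has price of exact order \(L^{1/3}\), and their Gauss--Newton scheme has bounded price. A better scalar therefore reduces the loss of TOCFlow from polynomial to polylogarithmic, but no nonnegative scalar matches Gauss--Newton.
\end{abstract}

\noindent\textbf{Keywords:} Optimal control \(\cdot\) Generative modeling \(\cdot\) Gradient guidance \(\cdot\) Terminal constraints \(\cdot\) Lower bounds

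\noindent\textbf{Mathematics Subject Classification:} 34H05 \(\cdot\) 49N35 \(\cdot\) 68T07

\section{Introduction}

Scientific uses of generative models often require each sample to satisfy constraints, such as a discretized differential equation or a set of measurements. These constraints can be very \emph{stiff}: some directions in state space change the residual far more than others. A sampler has to correct both kinds of direction while disturbing the learned model as little as possible.

Flow-based models~\cite{albergo,lipman,liu} produce samples by integrating a velocity field \(b\) from a Gaussian source \(\rho_0\). Gao, Li and Li~\cite{gll} enforce a constraint \(h=0\) by adding a control to this field. With \(H=\frac12|h|^2\) and a constant weight \(\lambda\), their problem is
\begin{equation}\label{eq:problem}
\text{minimize}\quad \E\Bigl[H(X_1)+\frac{\lambda}{2}\int_0^1|a_t|^2\dd t\Bigr],
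\qquad \dot X_t=b(X_t,t)+a_t,\quad X_0\sim\rho_0 .
\end{equation}
They derive a Gauss--Newton (GN) approximation of the optimal feedback, which solves a linear system at each time. They also propose a cheaper scheme, TOCFlow, of the form
\begin{equation}\label{eq:scalar}
a_t=-\theta_t\,\nabla(H\circ\Phi_{t\to1})(X_t),\qquad \theta_t\ge0,
\end{equation}
where \(\Phi\) is the flow of \(b\) and the scalar \(\theta_t\) is given in closed form. The scalar is designed to recover the benefit of GN from a single gradient, and the two schemes coincide when there is one constraint.

With several constraints, a scalar sets the speed and timing of the correction but cannot choose its direction. We ask how much of the objective~\eqref{eq:problem} is lost through this restriction, and how much through the particular scalar of TOCFlow.

To formalize the question, take \(h(y)=Ay+h_0\) with \(\|A\|^2/\lambda\le L\), and let \(b\) be twice continuously differentiable and \(\Lambda\)-Lipschitz in space. All schemes run in continuous time with the exact flow map. The \emph{price} of a scheme is the supremum, over all such instances in all dimensions, of its expected cost divided by the optimal expected cost. Table~\ref{tab:main} summarizes the answers, which we reach through three goals.

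\begin{table}[ht]
\centering
\caption{Exact order of the price as \(L\to\infty\), for affine constraints and fixed \(\Lambda>0\).}
\label{tab:main}
\begin{tabular}{lccc}
\toprule
Velocity field & Gauss--Newton & Best damping \(\theta\ge0\) & TOCFlow\\
\midrule
Affine & \(1\) & \(\log L\) & \(L^{1/3}\)\\
Gradient & \(1\) & \((\log L)^{5/4}\) & \(L^{1/3}\)\\
General Lipschitz & \(1\) & \((\log L)^{3/2}\) & \(L^{1/3}\)\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Our first goal is a lower bound for every scheme of the form~\eqref{eq:scalar}.} We construct a flow that hides a narrow channel along a curve on which \(H\) decreases. Following the channel enlarges the coordinates that remain to be corrected. A guided trajectory cannot leave through the wall until little time is left, so it must make either a hurried correction or a much larger one. This gives the exponent \(3/2\). A corrugated wall gives a gradient field and the exponent \(5/4\) (Proposition~\ref{prop:trap}).

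\textbf{Our second goal is a damping that attains these bounds.} We let \(\theta_t\) grow exponentially on a terminal window and vanish before it (Theorem~\ref{thm:upper}). The proof also explains the exponents. A guided trajectory passes through about \(\log L\) spectral scales, and it tolerates a distortion \(\varepsilon\) of the metric over all of them if \(\varepsilon^2\log L\lesssim1\). The flow distorts the metric by about \(\Lambda(1-t)\). For a gradient field the first-order part of the distortion is harmless, and only its square matters. The window therefore has length of order \((\log L)^{-1/2}\) or \((\log L)^{-1/4}\), and the price is \(\log L\) divided by this length.

\textbf{Our third goal is to locate the schemes of~\cite{gll} on this scale.} TOCFlow has price of order \(L^{1/3}\), and the lower bound already holds for an isotropic Gaussian model with two linear constraints (Theorem~\ref{thm:toc}). The price of GN is bounded independently of \(L\) (Theorem~\ref{thm:gn}). The upper bounds for TOCFlow and for the exponential schedule hold for each sample, and for every nonnegative convex \(H\) such that \(\nabla H/\lambda\) is \(L\)-Lipschitz.

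\subsection{Related Work}

Guidance along a scalar multiple of a lookahead gradient is common. Besides TOCFlow, it appears in diffusion posterior sampling~\cite{dps}, in the Jacobian version of flow map reward guidance~\cite{fmrg}, and in the data-space feedback of LyapuFlow~\cite{lyapu}. These methods differ mainly in the scalar and in how they predict the endpoint. In the flows of Proposition~\ref{prop:trap} one Euler step predicts the endpoint exactly, so the second difference disappears. Methods that optimize the control path~\cite{ocflow,conic} or apply a pseudoinverse~\cite{mint} lie outside the class~\eqref{eq:scalar}.

Among comparisons with the optimal control, Gao, Li and Li~\cite[Section~4.5]{gll} compute the terminal laws of their schemes for one Gaussian coordinate. Huang et al.~\cite{fmrg} show that gradient guidance agrees with the optimal feedback up to a second-order error when guidance is weak, and they solve an isotropic Gaussian model with early stopping. Khalafi et al.~\cite{conic} prove additive suboptimality bounds for receding-horizon control of affine flows. They also observe in experiments that strong gradient guidance wastes energy. We know of no earlier matching multiplicative bounds for~\eqref{eq:scalar} with nonlinear flows.

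The closest mathematical result is due to Gupta, Balakrishnan and Ramdas~\cite{gbr}. For convex quadratics of condition number \(\kappa\), they show that the worst-case ratio of the length of the gradient flow to the distance from the minimizer has order \(\sqrt{\log\kappa}\). When \(b=0\), scalar damping only reparametrizes that flow. The \(\log L\) lower bound in Table~\ref{tab:main} is thus essentially theirs, and Lemma~\ref{lem:tail} is a version of it for the cost~\eqref{eq:problem}. The exponents \(5/4\) and \(3/2\) require a metric that depends on time and position, so that the damping changes the path itself. Gradient methods with relative errors~\cite{vg,vasin} involve a similar perturbation of the direction, but those works study convergence rates.

Several of our tools are borrowed. The terminal co-moving frame is taken from~\cite{gll}. The Lyapunov function in Theorem~\ref{thm:upper} adapts the classical estimate for convex gradient flows~\cite{brezis}, and its correction for gradient fields is modelled on Bregman distances for Hessian metrics~\cite{abb}. The corrugated wall is inspired by Nash's oscillatory perturbations of a metric~\cite{nash}. We analyze it with a periodic corrector, a standard device of averaging; see~\cite{menon} for gradient systems with wiggly energies.

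\subsection{Organization}

Section~\ref{sec:prelim} fixes the assumptions and defines the price. Section~\ref{sec:optimal} determines the price of the best scalar damping. Section~\ref{sec:schemes} treats TOCFlow and GN.

\section{Background and preliminaries}\label{sec:prelim}

This section sets up the problem and records two elementary reductions. The first replaces the optimal cost by a Euclidean proximal value. The second turns a pointwise example into an example for the Gaussian source.

\subsection{Notations}

We write \(|\cdot|\) for the Euclidean norm, \(\|\cdot\|\) for the operator norm and \(D\) for the spatial Jacobian. Dividing~\eqref{eq:problem} by \(\lambda\) and replacing \(h\) by \(h/\sqrt\lambda\) changes neither cost ratios nor the TOCFlow and GN controls, so we take \(\lambda=1\). Throughout,
\[
L\ge3,\qquad \ell\coloneqq\log L,\qquad s\coloneqq1-t,\qquad \rho_0=\mathcal N(0,I).
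\]
We fix \(\Lambda_0\ge1\) and let \(0\le\Lambda\le\Lambda_0\). The letters \(c\) and \(C\) denote positive constants that depend only on \(\Lambda_0\) and may change from line to line. For \(p=\infty\) we read \(1/(2p)\) as \(0\).

\subsection{Reference dynamics and terminal costs}

\begin{assumption}[Reference dynamics]\label{ass:b}
The field \(b\in C^2(\R^d\times[0,1];\R^d)\) satisfies \(\|Db\|\le\Lambda\).
\end{assumption}

Let \(\cB_1(\Lambda)\) be the class of all such fields, in any dimension. Let \(\cB_2(\Lambda)\) consist of the gradient fields among them, that is, those with symmetric \(Db\). Let \(\cB_\infty(\Lambda)\) consist of those that are affine in space. The zero field belongs to all three classes.

\begin{assumption}[Terminal cost]\label{ass:H}
The function \(H\colon\R^d\to[0,\infty)\) is convex and \(\nabla H\) is \(L\)-Lipschitz.
\end{assumption}

This covers the corridor penalty used for trajectory planning in~\cite{gll}. By an \emph{affine constraint} we mean the special case \(H=\frac12|h|^2\), where \(h(y)=Ay+h_0\), the matrix \(A\) has full row rank, and \(\|A\|^2\le L\). For a bounded measurable control \(a\) and \(X_0=x\), put
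\[
\cC(a;x)\coloneqq H(X_1)+\frac12\int_0^1|a_t|^2\dd t,\qquad \cJ(x)\coloneqq\inf_a\cC(a;x).
\]

\subsection{The terminal co-moving frame}

Following~\cite[Section~4.2]{gll}, define
\[
Y_t\coloneqq\Phi_{t\to1}(X_t),\qquad \Psi_t\coloneqq\Phi_{1\to t},\qquad P_t(y)\coloneqq D\Psi_t(y)^{-1},\qquad G_t\coloneqq P_tP_t^\top .
\]
Since \(\Phi_{t\to1}\) is constant along uncontrolled trajectories, \(\dot Y_t=P_t(Y_t)a_t\). Gr\"onwall's inequality gives
\begin{equation}\label{eq:metric}
\|P_t^{\pm1}\|\le e^{\Lambda s},\qquad \|P_t^{\pm1}-I\|\le e^{\Lambda s}-1,\qquad \|G_t-I\|\le C\Lambda s .
\end{equation}
The lookahead gradient in~\eqref{eq:scalar} is \(g_t\coloneqq P_t(Y_t)^\top\nabla H(Y_t)\). Under the control \(a_t=-\theta_tg_t\),
\begin{equation}\label{eq:Y}
\dot Y_t=-\theta_t\,G_t(Y_t)\nabla H(Y_t),\qquad \frac{\mathrm d}{\mathrm dt}H(Y_t)=-\theta_t|g_t|^2 .
\end{equation}
For bounded measurable \(\theta\), the vector field is locally Lipschitz in \(Y\) and has linear growth, so there is a unique solution. Differential identities are understood for almost every \(t\).

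\begin{lemma}[Comparison with the proximal value]\label{lem:prox}
Under Assumptions~\ref{ass:b} and~\ref{ass:H}, let \(z\) minimize \(H(z)+\frac12|z-Y_0|^2\), and let \(V\) be the minimum. Then
\[
e^{-2\Lambda}V\le\cJ(x)\le e^{2\Lambda}V,\qquad H(Y_0)\le(1+L)V .
\]
\end{lemma}

\begin{proof}
Every control satisfies \(|Y_1-Y_0|^2\le e^{2\Lambda}\int_0^1|a_t|^2\dd t\), which gives the lower bound. The control \(a_t=P_t(Y_t)^{-1}(z-Y_0)\) moves \(Y\) along the segment to \(z\) and gives the upper bound. A nonnegative function with \(L\)-Lipschitz gradient satisfies \(|\nabla H|^2\le2LH\). Expanding \(H\) at \(z\) then gives \(H(Y_0)\le(\sqrt{H(z)}+\sqrt{L/2}\,|Y_0-z|)^2\le(1+L)V\).
\end{proof}

The symbols \(z\) and \(V\) keep this meaning in the proofs of all upper bounds.

\subsection{Guidance schemes and their price}

Let \(\cC^{\mathrm{sc}}(x)\) be the infimum of the cost of \(a_t=-\theta_tg_t\) over all bounded measurable \(\theta\ge0\). The infimum is taken after \(b\), \(H\) and \(x\) are fixed, so it bounds from below the cost of every adaptive rule with values in this class. As an infimum of continuous functions of \(x\), it is measurable.

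Let \(\cC^{\mathrm{TOC}}(x)\) be the cost of TOCFlow~\cite[Section~4.4]{gll}, which uses
\begin{equation}\label{eq:toc}
\theta_t=\frac1{1+s\varrho_t},\qquad \varrho_t\coloneqq\frac{|g_t|^2}{2H(Y_t)},
\end{equation}
and applies no control when \(H(Y_t)=0\). For an affine constraint, let \(\cC^{\mathrm{GN}}(x)\) be the cost of the GN feedback~\cite[Section~4.3.2]{gll},
\begin{equation}\label{eq:gn}
a_t=-P_t^\top A^\top(I+sAG_tA^\top)^{-1}h(Y_t).
\end{equation}

\begin{definition}[Price]
For \(\bullet\in\{\mathrm{sc},\mathrm{TOC},\mathrm{GN}\}\) and \(p\in\{1,2,\infty\}\), set
\[
\cR^\bullet_p(\Lambda,L)\coloneqq\sup\frac{\E\,\cC^\bullet(X_0)}{\E\,\cJ(X_0)}\ \ge1,\qquad X_0\sim\rho_0 .
\]
The supremum runs over all dimensions, all \(b\in\cB_p(\Lambda)\) and all affine constraints.
\end{definition}

\begin{lemma}[Localization of the source]\label{lem:local}
Let \(b\in\cB_p(\Lambda)\), and take an affine constraint with \(H(0)=0\). Suppose that \(\cC^\bullet\ge K\) whenever \(Y_0\) lies in a neighborhood of a point \(\bar y\ne0\). Then \(\cR_p^\bullet(\Lambda,L)\ge cK/|\bar y|^2\).
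\end{lemma}

\begin{proof}
Put \(\bar x=\Psi_0(\bar y)\). For \(R>0\) consider the field \(R\,b(\bar x+x/R,t)\) and the constraint \(R\,h(\bar x+x/R)\). The class and the stiffness are unchanged. Every cost from \(x\) is \(R^2\) times the original cost from \(\bar x+x/R\). Divide the expected costs by \(R^2\) and let \(R\to\infty\). The lower limit of the cost of the scheme is at least \(K\). By Lemma~\ref{lem:prox} and \(H(0)=0\), the optimal cost is at most \(C\,\E|\Phi_{0\to1}(\bar x+X_0/R)|^2\), which tends to \(C|\bar y|^2\).
\end{proof}

\section{The price of optimal scalar damping}\label{sec:optimal}

This section has three results: (i) an explicit schedule with a guarantee for every sample (Theorem~\ref{thm:upper}); (ii) flows on which every schedule is expensive (Proposition~\ref{prop:trap}); and (iii) the resulting exact order of the price (Theorem~\ref{thm:main}). We state them here and prove them in the subsections below.

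The schedule depends only on \(p\), \(\Lambda\) and \(L\). Like TOCFlow, it needs one lookahead gradient at each time.

\begin{theorem}[Exponential damping on a terminal window]\label{thm:upper}
Let \(p\in\{1,2,\infty\}\), let \(b\in\cB_p(\Lambda)\), and let \(H\) satisfy Assumption~\ref{ass:H}. Define
\begin{equation}\label{eq:schedule}
\eta\coloneqq\frac{1}{10\,(1+\Lambda\ell^{1/(2p)})},\qquad
\theta_t\coloneqq\begin{cases}(\ell/\eta)\,L^{-(1-t)/\eta},& t\ge1-\eta,\\ 0,& t<1-\eta.\end{cases}
\end{equation}
Then, for every initial state \(x\), the control \(a_t=-\theta_tg_t\) satisfies
\[
\cC(a;x)\le C\bigl(\ell+\Lambda\ell^{1+1/(2p)}\bigr)\cJ(x).
\]
\end{theorem}

The lower bounds all use one diagonal constraint with a geometric spectrum:
\begin{equation}\label{eq:hard}
d=m\coloneqq\lfloor\ell/2\rfloor,\qquad H(y)=\frac12\sum_{j=1}^mq_jy_j^2,\qquad q_j\coloneqq Le^{-j}\in[\sqrt L,L].
\end{equation}

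\begin{proposition}[Flows that trap every scalar damping]\label{prop:trap}
Let \(p\in\{1,2\}\), \(0<\Lambda\le1\) and \(m>10^4\), and let \(H\) be given by~\eqref{eq:hard}. There are a smooth field \(b\in\cB_p(\Lambda)\) and a point \(\bar y\) with \(0<|\bar y|^2\le m\) such that
\[
\cC^{\mathrm{sc}}\ge c\,\Lambda\,m^{2+1/(2p)}
\]
whenever \(Y_0\) is close enough to \(\bar y\). The trajectories of \(b\) are straight and have constant speed. For \(p=2\), the map \(\Psi_0\) is the gradient of a strongly convex function.
\end{proposition}

The two statements match, including in their dependence on small \(\Lambda\).

\begin{theorem}[Exact order of the price]\label{thm:main}
For \(p\in\{1,2,\infty\}\), \(0\le\Lambda\le\Lambda_0\) and \(L\ge3\),
\[
c\bigl(\ell+\Lambda\ell^{1+1/(2p)}\bigr)\le\cR_p^{\mathrm{sc}}(\Lambda,L)\le C\bigl(\ell+\Lambda\ell^{1+1/(2p)}\bigr).
\]
\end{theorem}

\begin{remark}[Relation to Flow Matching]
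A flow with straight constant-speed trajectories has zero Flow Matching loss for the coupling that it induces. For \(p=2\) this coupling is the optimal transport plan, and the flow is its displacement interpolation~\cite{mccann}. These properties survive the rescaling in Lemma~\ref{lem:local}. Straightening the reference flow therefore does not remove the obstruction. The Flow Matching minimizer for an \emph{independent} Gaussian coupling is also a gradient field, so the \((\log L)^{5/4}\) upper bound applies to it under Assumption~\ref{ass:b}. We do not know whether that subclass attains the exponent \(5/4\).
\end{remark}

\begin{remark}[Scope of the lower bound]
The examples are worst-case constructions, and after rescaling the constraint set is far from typical reference samples. The constants are not optimized, so the three logarithmic orders separate only for very large \(L\). Negative damping, momentum and preconditioning are not covered. A weight schedule with values in \([\underline\lambda,\overline\lambda]\) changes the cost of each control by a factor of at most \(\overline\lambda/\underline\lambda\), so Theorem~\ref{thm:main} extends to it up to that factor.
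\end{remark}

\subsection{Exponential damping on a terminal window}

Here we prove Theorem~\ref{thm:upper}. The class of the velocity field enters only through the following substitute for the squared distance to \(z\).

\begin{lemma}[A distance adapted to the flow]\label{lem:W}
Let \(b\in\cB_p(\Lambda)\) and \(z\in\R^d\), and write \(\xi=y-z\). On the times with \(\Lambda s\le1/10\) there is a \(C^1\) function \(W_t(y)\) such that
\[
c|\xi|^2\le W_t\le C|\xi|^2,\qquad |\partial_tW_t|\le C|\xi|^2,\qquad |G_t\nabla W_t-\xi|\le C(\Lambda s)^p|\xi| .
\]
For \(p=\infty\) the last right-hand side is zero.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:W}]
For \(p=1\), take \(W=\frac12|\xi|^2\) and use~\eqref{eq:metric}. For \(p=\infty\), the matrix \(D\Psi_t\) does not depend on \(y\), and we take \(W_t=\frac12|D\Psi_t\,\xi|^2\). Then \(G_t\nabla W_t=\xi\) and \(|\partial_tW_t|\le2\Lambda W_t\).

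Let \(p=2\), and put \(N_t=D\Psi_t-I\). The variational equation reads
\[
N_t=-\int_t^1Db(\Psi_u,u)\,(I+N_u)\dd u .
\]
We have \(\|N_t\|\le e^{\Lambda s}-1\le1/9\). Since \(Db\) is symmetric, \(\|N_t-N_t^\top\|\le C(\Lambda s)^2\). As \(G_t^{-1}=(I+N_t)^\top(I+N_t)\), it follows that
\begin{equation}\label{eq:Ginv}
\|G_t^{-1}-I-2N_t^\top\|\le C(\Lambda s)^2 .
\end{equation}
Let \(\Delta_t(\xi)=\Psi_t(z+\xi)-\Psi_t(z)-\xi\), whose Jacobian is \(N_t(z+\xi)\), and define
\[
W_t(y)\coloneqq\frac12|\xi|^2+2\ip{\Delta_t(\xi)}{\xi}-2\int_0^1\ip{\Delta_t(\alpha\xi)}{\xi}\dd\alpha .
\]
From \(|\Delta_t(\xi)|\le|\xi|/9\) we get \(|W_t-\frac12|\xi|^2|\le\frac13|\xi|^2\). The Lipschitz bound on \(b\) gives \(|\partial_t\Delta_t(\xi)|\le C|\xi|\), which controls \(\partial_tW_t\).

The gradient of the integral is
\[
\int_0^1\bigl(\Delta_t(\alpha\xi)+\alpha N_t(z+\alpha\xi)^\top\xi\bigr)\dd\alpha .
\]
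If \(N_t^\top\) is replaced by \(N_t\), the integrand becomes \(\partial_\alpha(\alpha\Delta_t(\alpha\xi))\), whose integral is \(\Delta_t(\xi)\). The replacement costs at most \(C(\Lambda s)^2|\xi|\). Hence \(|\nabla W_t-\xi-2N_t(y)^\top\xi|\le C(\Lambda s)^2|\xi|\), and~\eqref{eq:Ginv} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
No control acts before the window, so \(Y_{1-\eta}=Y_0\). On the window \(\Lambda s\le\frac1{10}\ell^{-1/(2p)}\). Lemma~\ref{lem:W} therefore applies and gives \(|G_t\nabla W_t-\xi|\le C\ell^{-1/2}|\xi|\) for each \(p\). Put
\[
\Theta_t\coloneqq L^{-s/\eta},\qquad E_t\coloneqq W_t(Y_t)+\Theta_tH(Y_t),\qquad \xi_t\coloneqq Y_t-z .
\]
The function \(\Theta\) increases from \(1/L\) to \(1\), and \(\dot\Theta_t=\theta_t=(\ell/\eta)\Theta_t\). Convexity gives \(\ip{\xi_t}{\nabla H(Y_t)}\ge H(Y_t)-H(z)\). Using~\eqref{eq:Y}, the bound \(|\nabla H(Y_t)|\le C|g_t|\) and Young's inequality, we obtain
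\begin{align*}
\dot E_t&=\partial_tW_t-\theta_t\ip{G_t\nabla W_t}{\nabla H}+\theta_tH(Y_t)-\theta_t\Theta_t|g_t|^2\\
&\le C|\xi_t|^2+\theta_tH(z)+C\theta_t\ell^{-1/2}|\xi_t||g_t|-\theta_t\Theta_t|g_t|^2\\
&\le C\Bigl(1+\frac{\theta_t}{\ell\,\Theta_t}\Bigr)|\xi_t|^2+\theta_tH(z)-\frac12\theta_t\Theta_t|g_t|^2 .
\end{align*}
Here \(\theta_t/(\ell\Theta_t)=1/\eta\) and \(\theta_t\Theta_t|g_t|^2=(\eta/\ell)|a_t|^2\). Thus
\[
\dot E_t+\frac{\eta}{2\ell}|a_t|^2\le\frac C\eta E_t+\theta_tV .
\]
By Lemma~\ref{lem:prox}, \(E_{1-\eta}\le C|Y_0-z|^2+H(Y_0)/L\le CV\). The window has length \(\eta\), and \(\int_0^1\theta_t\dd t\le1\). Gr\"onwall's inequality yields
\[
H(Y_1)+\frac\eta{2\ell}\int_0^1|a_t|^2\dd t\le CV\le C\cJ(x).
\]
Multiplying by \(\ell/\eta\ge1\) proves the theorem.
\end{proof}

\subsection{Flows that trap every scalar damping}

We turn to Proposition~\ref{prop:trap}. The first ingredient is that a Euclidean gradient flow corrects the coordinates of~\eqref{eq:hard} one after another, which is the effect behind the lower bound of~\cite{gbr}.

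\begin{lemma}[Cost of a Euclidean tail]\label{lem:tail}
Let \(H\) be given by~\eqref{eq:hard} with \(m\ge1\), and let \(Y\) solve~\eqref{eq:Y} with \(\theta\ge0\). Suppose that \(P_t(Y_t)=I\) for all \(t>t'\), and that \((Y_{t'})_j\ge\zeta>0\) for all \(j\ge m/2\). Then the cost is at least
\[
c\,\zeta^2\min\Bigl\{\sqrt L,\ \frac{m^2}{1-t'}\Bigr\},
\]
where the second entry is \(+\infty\) if \(t'=1\).
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
For \(t\ge t'\) we have \((Y_t)_j=e^{-q_j\Theta_t}(Y_{t'})_j\), where \(\Theta_t=\int_{t'}^t\theta_u\dd u\). If \(\Theta_1<2/q_m\), then \(H(Y_1)\ge\frac12e^{-4}q_m\zeta^2\ge c\zeta^2\sqrt L\).

Otherwise \(\Theta\) traverses each interval \([1/q_j,2/q_j]\). These intervals are disjoint because \(e>2\). For \(j\ge m/2\), coordinate \(j\) decreases by at least \((e^{-1}-e^{-2})\zeta\) on the \(j\)th interval. The path after time \(t'\) thus has length at least \(m\zeta/10\). Since \(a_t=\dot Y_t\) there, the Cauchy--Schwarz inequality bounds the energy from below by \((m\zeta/10)^2/(2(1-t'))\).
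\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
\textbf{1. A tilted descent curve.} Define
\[
w_j(u)\coloneqq\exp(-e^{u-j}),\qquad Z(u)\coloneqq\Bigl(1-\frac{2pu}m\Bigr)^{-1/(2p)},\qquad
\Gamma\coloneqq Zw,\qquad \gamma\coloneqq\frac{10\,Z^{2p}}{\sqrt m}.
\]
Let \(U\) solve \(1-2pU/m=100/\sqrt m\). Then \(U>0\) and \(\gamma(U)=1/10\). We restrict \(u\) to \([-1,U+1]\), where \(1-2pu/m\ge50/\sqrt m\ge4/m\). On this interval
\begin{equation}\label{eq:gamma}
u\le\frac m2,\qquad Z\ge\frac12,\qquad \gamma\le\frac15,\qquad \gamma(u)\le2\gamma(u')\ \text{ whenever }u\le u'+1 .
\end{equation}

Since \(w_j'=-(e^u/L)q_jw_j\), the vector \(w'\) is a positive multiple of \(-\nabla H(\Gamma)\). Some index \(j\) has \(u-j\in[-2,-1]\), and this coordinate gives \(|w'|\ge1/10\). Moreover \(|w|\le\sqrt m\) and \(Z'/Z=Z^{2p}/m\). Therefore
\[
\Bigl|\frac{\Gamma'}Z-w'\Bigr|=\frac{Z^{2p}}m|w|\le\gamma\,|w'| .
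\]
So \(\Gamma'\ne0\), and the angle between \(\Gamma'\) and \(-\nabla H(\Gamma)\) is acute with sine at most \(\gamma\). In particular \((H\circ\Gamma)'<0\), and \(\Gamma\) is a smooth embedded arc. We take \(\bar y=\Gamma(0)=w(0)\).

\textbf{2. The tube and the flow.} Let \(\epsilon>0\) be small. In this proof the constants in \(O(\cdot)\) may depend on \(L\), but not on \(\epsilon\), \(t\) or \(\theta\). By the tubular neighborhood theorem, each point of the compact set
\[
T\coloneqq\{\Gamma(u)+\nu:\ -1\le u\le U+1,\ \nu\perp\Gamma'(u),\ |\nu|\le3\epsilon\}
\]
has a unique such representation. On \(T\) define \(\pi=u\), \(r=|\nu|\) and, where \(r>0\), \(n=\nu/r\). Let \(\tau=\Gamma'(u)/|\Gamma'(u)|\), and let \(\sigma\) be the signed arclength from \(\Gamma(0)\) to \(\Gamma(u)\). The first and second derivatives of \(\pi\), \(\sigma\) and \(\tau\) are \(O(1)\), and
\[
\nabla r=n\perp\tau,\qquad \nabla\sigma=\tau+O(\epsilon),\qquad D^2r=O(1/r).
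\]
Write \(f=-\nabla H/|\nabla H|\). Since \(\gamma\) has a positive minimum, Step~1 shows that for small \(\epsilon\)
\begin{equation}\label{eq:angle}
\ip{\tau}{f}\ge\frac9{10},\qquad |\ip nf|\le2\gamma(\pi)\qquad\text{on }T .
\end{equation}

Fix smooth cutoffs \(\beta,\chi\colon\R\to[0,1]\). Let \(\beta=1\) on \([-\frac12,U+\frac12]\), with support in \((-1,U+1)\). Let \(\chi=1\) on \([1,2]\), with support in \((\frac12,\frac52)\). With \(\vartheta\coloneqq(\sigma+r)/\epsilon^2\), define on \(T\)
\begin{align*}
F&\coloneqq-\epsilon\,\beta(\pi)\Bigl(\int_{r/\epsilon}^\infty\chi(v)\dd v\Bigr)\tau &&\text{if }p=1,\\
F&\coloneqq\nabla\psi,\qquad \psi\coloneqq-\tfrac12\epsilon^4\beta(\pi)\,\chi(r/\epsilon)\cos\vartheta &&\text{if }p=2 .
\end{align*}
Extended by zero, \(F\) is smooth on \(\R^m\) and supported in the interior of \(T\). Differentiating gives
\begin{equation}\label{eq:DF}
DF=O(\epsilon)+\beta(\pi)\chi(r/\epsilon)\cdot
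\begin{cases}\tau n^\top,&p=1,\\[2pt] \frac12\cos\vartheta\,(\tau+n)(\tau+n)^\top,&p=2.\end{cases}
\end{equation}
For \(p=2\) the main term comes from differentiating the cosine twice. The other terms are \(O(\epsilon)\) because \(r\ge\epsilon/2\) on the support of \(\psi\). In both cases \(\|DF\|\le2\) for small \(\epsilon\). Set
\[
\delta_t\coloneqq\frac{\Lambda(1-t)}4\le\frac14,\qquad \Psi_t\coloneqq\mathrm{id}+\delta_tF,\qquad b(\cdot,t)\coloneqq-\frac\Lambda4\,F\circ\Psi_t^{-1}.
\]
As \(\|\delta_tDF\|\le1/2\), each \(\Psi_t\) is a diffeomorphism. It is the backward flow of \(b\), whose trajectories are therefore straight with constant speed. The matrix \(Db=-\frac\Lambda4DF(I+\delta_tDF)^{-1}\) has norm at most \(\Lambda\), and it is symmetric if \(p=2\). Thus \(b\in\cB_p(\Lambda)\). For \(p=2\), the map \(\Psi_0\) is the gradient of the strongly convex function \(\frac12|y|^2+\frac\Lambda4\psi\).

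\textbf{3. The wall cannot be crossed early.} Let \(Y\) solve~\eqref{eq:Y} for an arbitrary \(\theta\ge0\), so that \(\dot Y=\theta|\nabla H|\,Gf\). Call
\[
S\coloneqq\{y\in T:\ \epsilon\le r\le2\epsilon,\ -\tfrac12\le\pi\le U\}
\]
the wall. Both cutoffs equal \(1\) there. We claim that if
\begin{equation}\label{eq:wall}
Y_t\in S\quad\text{and}\quad\delta_t^{\,p}\ge20\,\gamma(\pi(Y_t))
\end{equation}
throughout a time interval, then \(r(Y_t)\) increases by at most \(O(\epsilon^2)\) over that interval.

Let \(p=1\). Since \(n\perp\tau\), formula~\eqref{eq:DF} gives \(P^\top=I-\delta\,n\tau^\top+O(\epsilon)\) on \(S\). Hence
\[
\dot r=\theta|\nabla H|\,\ip{P^\top n}{P^\top f}=\theta|\nabla H|\bigl(\ip nf-\delta\ip\tau f+O(\epsilon)\bigr).
\]
By~\eqref{eq:angle} and~\eqref{eq:wall}, the bracket is at most \(-16\gamma+O(\epsilon)\), which is negative for small \(\epsilon\).

Let \(p=2\). By~\eqref{eq:DF}, on \(S\) we have
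\[
G(\tau+n)=(1+\delta\cos\vartheta)^{-2}(\tau+n)+O(\epsilon),\qquad G(\tau-n)=\tau-n+O(\epsilon).
\]
It follows that
\[
\dot\sigma+\dot r=\theta|\nabla H|\Bigl(\frac{\ip{\tau+n}f}{(1+\delta\cos\vartheta)^2}+O(\epsilon)\Bigr),\qquad
\dot\sigma-\dot r=\theta|\nabla H|\bigl(\ip{\tau-n}f+O(\epsilon)\bigr).
\]
We remove the oscillation with the bounded corrector
\[
B(\vartheta,\delta)\coloneqq\frac{2\delta\sin\vartheta+\frac14\delta^2\sin2\vartheta}{1+\delta^2/2},
\qquad\text{for which}\qquad 1+\partial_\vartheta B=\frac{(1+\delta\cos\vartheta)^2}{1+\delta^2/2}.
\]
Writing \(2r+\epsilon^2B=(\sigma+r+\epsilon^2B)-(\sigma-r)\), we find
\[
\frac{\mathrm d}{\mathrm dt}(2r+\epsilon^2B)=\theta|\nabla H|\Bigl(\frac{\ip{\tau+n}f}{1+\delta^2/2}-\ip{\tau-n}f+O(\epsilon)\Bigr)+\epsilon^2\dot\delta\,\partial_\delta B .
\]
By~\eqref{eq:angle} and \(\delta\le1/4\), the bracket is at most \(-\frac25\delta^2+4\gamma+O(\epsilon)\). By~\eqref{eq:wall} this is at most \(-4\gamma+O(\epsilon)<0\). The last term is \(O(\epsilon^2)\) and does not involve \(\theta\). Integrating proves the claim. In both cases the required smallness of \(\epsilon\) is independent of \(\theta\).

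\textbf{4. Every exit is expensive.} The function \(H(Y_t)\) is nonincreasing. On \(T\) we have \(H=H(\Gamma(\pi))+O(\epsilon)\), and \((H\circ\Gamma)'\) is negative and bounded away from zero. For small \(\epsilon\), whenever \(t\le t'\) and \(Y_t,Y_{t'}\in T\), it follows that
\begin{equation}\label{eq:order}
\pi(Y_t)\le\pi(Y_{t'})+\tfrac14,\qquad\text{and by~\eqref{eq:gamma}}\qquad\gamma(\pi(Y_t))\le2\gamma(\pi(Y_{t'})).
\end{equation}
This holds even if the trajectory leaves \(T\) in between.

Suppose that \(Y_0\in T\), \(r(Y_0)<\epsilon\) and \(-\frac14<\pi(Y_0)<U\). These conditions define a neighborhood of \(\bar y\). Let \(t_1\) be the first time at which \(r(Y_t)=2\epsilon\) or \(\pi(Y_t)=U\), and put \(t_1=1\) if there is none. By~\eqref{eq:order}, the trajectory stays in \(T\) with \(\pi>-\frac12\) up to time \(t_1\). We claim that
\begin{equation}\label{eq:exit}
\delta_{t_1}^{\,p}\le40\,\gamma(\pi(Y_{t_1})).
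\end{equation}
This is clear if \(t_1=1\), and also if \(\pi(Y_{t_1})=U\), where \(\gamma=1/10\). In the remaining case the trajectory stays in \(S\) on some interval \([t_0,t_1]\) while \(r\) goes from \(\epsilon\) to \(2\epsilon\). If~\eqref{eq:exit} failed, then~\eqref{eq:order} and the monotonicity of \(\delta_t\) would give~\eqref{eq:wall} on this interval. For small \(\epsilon\) this contradicts Step~3.

Let \(t_2\ge t_1\) be the last time in \([0,1]\) at which \(Y_t\in T\). Put \(u_2=\pi(Y_{t_2})\) and \(Z_2=Z(u_2)\). By~\eqref{eq:order} and~\eqref{eq:exit}, \(\delta_{t_2}^{\,p}\le80\gamma(u_2)=800Z_2^{2p}/\sqrt m\). Thus
\[
1-t_2\le\frac{3200\,Z_2^2}{\Lambda\,m^{1/(2p)}} .
\]
For \(j\ge m/2\ge u_2\) we have \((Y_{t_2})_j\ge Z_2/e-3\epsilon\ge Z_2/4\). After \(t_2\) the trajectory is outside \(T\), where \(P_t=I\). Lemma~\ref{lem:tail} with \(\zeta=Z_2/4\) bounds the cost from below by
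\[
c\min\Bigl\{Z_2^2\sqrt L,\ \frac{Z_2^2m^2}{1-t_2}\Bigr\}\ge c\min\bigl\{\sqrt L,\ \Lambda m^{2+1/(2p)}\bigr\}.
\]
The profile \(Z\) was chosen so that \(Z_2\) cancels in the second entry. Since \(\sqrt L\ge e^m\ge m^{5/2}\) and \(\Lambda\le1\), the proposition follows.
\end{proof}

\subsection{Exact order of the price}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows by taking expectations in Theorem~\ref{thm:upper}. For the lower bound we may assume \(m>10^4\), since the price is always at least \(1\).

First take \(b=0\), the constraint~\eqref{eq:hard} and \(\bar y=(1,\dots,1)\). Lemma~\ref{lem:tail} with \(t'=0\) and \(\zeta=1/2\) gives \(\cC^{\mathrm{sc}}\ge cm^2\) near \(\bar y\). By Lemma~\ref{lem:local}, \(\cR_p^{\mathrm{sc}}\ge c\ell\) for every \(p\) and \(\Lambda\). This settles the cases \(p=\infty\) and \(\Lambda=0\).

Otherwise apply Proposition~\ref{prop:trap} with \(\min\{\Lambda,1\}\ge\Lambda/\Lambda_0\) in place of \(\Lambda\). Lemma~\ref{lem:local} gives \(\cR^{\mathrm{sc}}_p\ge c\Lambda\ell^{1+1/(2p)}\). Averaging the two lower bounds completes the proof.
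\end{proof}

\section{The price of TOCFlow and Gauss--Newton guidance}\label{sec:schemes}

Theorem~\ref{thm:main} describes the best possible scalar. We now show that the scalar~\eqref{eq:toc} is polynomially worse, and that the matrix feedback~\eqref{eq:gn} avoids the lower bound.

\begin{theorem}[Cube-root law for TOCFlow]\label{thm:toc}
\leavevmode
\begin{enumerate}
\item Upper bound: Under Assumptions~\ref{ass:b} and~\ref{ass:H}, \(\cC^{\mathrm{TOC}}(x)\le CL^{1/3}\cJ(x)\) for every \(x\).
\item Lower bound: For every \(p\) and \(\Lambda\), \(\cR_p^{\mathrm{TOC}}(\Lambda,L)\ge cL^{1/3}\). The ratio of expected costs is also at least \(cL^{1/3}\) for the Flow Matching field of the independent coupling of \(\mathcal N(0,I_2)\) and \(\mathcal N(\mu,I_2)\), with two linear constraints and a suitable \(\mu\).
\end{enumerate}
\end{theorem}

\begin{theorem}[Bounded price of Gauss--Newton guidance]\label{thm:gn}
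Under Assumption~\ref{ass:b}, for every affine constraint and every \(x\),
\[
\cC^{\mathrm{GN}}(x)\le e^{C\Lambda}\cJ(x).
\]
\end{theorem}

\subsection{Cube-root law for TOCFlow}

Both halves of Theorem~\ref{thm:toc} rest on one identity, which ties the size of the residual to the remaining time. If \(H(Y_0)=0\) the cost is zero, so assume \(H(Y_0)>0\). Put
\[
\phi_t\coloneqq\sqrt{2H(Y_t)},\qquad \Theta_t\coloneqq\int_0^t\theta_u\dd u .
\]
By~\eqref{eq:Y}, \(\dot\phi_t=-\theta_t\varrho_t\phi_t\). Since \(|\nabla H|^2\le2LH\), we have \(\varrho_t\le CL\). Thus \(\phi_t\) stays positive and the feedback is well defined. From \(s\theta_t\varrho_t=1-\theta_t\) we get
\[
\frac{\mathrm d}{\mathrm dt}\,\frac{s}{\phi_t}=-\frac{\theta_t}{\phi_t}.
\]
As \(\phi\) is nonincreasing, integration gives
\begin{equation}\label{eq:clock}
\frac{\phi_t}{\phi_0}-\Theta_t\le s\le\frac{\phi_t}{\phi_0}.
\end{equation}

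\begin{proof}[Proof of Theorem~\ref{thm:toc}]
\textbf{1. Upper bound.} Let \(W_t=\frac12|Y_t-z|^2\). By convexity, \eqref{eq:metric} and \(|g_t|^2=2\varrho_tH(Y_t)\),
\[
\dot W_t\le\theta_t\bigl(H(z)-H(Y_t)+Cs|Y_t-z||g_t|\bigr)\le\theta_t\bigl(V-\tfrac12H(Y_t)+Cs^2\varrho_tW_t\bigr).
\]
Since \(\theta_t\le1\) and \(s\theta_t\varrho_t\le1\), we obtain \(\dot W_t+\frac14\theta_t\phi_t^2\le V+CW_t\), with \(W_0\le V\). By Gr\"onwall's inequality and Lemma~\ref{lem:prox}, there is a number \(\bar V\le CV\) such that
\[
\int_0^1\theta_t\phi_t^2\dd t\le\bar V,\qquad \phi_0^2\le L\bar V .
\]

At any time with \(\phi_t^2\ge2L^{1/3}\bar V\), we have \(\Theta_t\le\bar V/\phi_t^2\le\frac12L^{-1/3}\) and \(\phi_t/\phi_0\ge L^{-1/3}\). Then~\eqref{eq:clock} gives \(s\ge\phi_t/(2\phi_0)>0\). Consequently there is a first time \(t_*<1\) at which \(\phi_t^2\le2L^{1/3}\bar V\). Since \(|a_t|^2=\theta_t^2\varrho_t\phi_t^2\le\theta_t\phi_t^2/s\), the Cauchy--Schwarz inequality gives
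\[
\frac12\int_0^{t_*}|a_t|^2\dd t\le\phi_0\int_0^{t_*}\theta_t\phi_t\dd t\le\phi_0\sqrt{\Theta_{t_*}\bar V}\le L^{1/3}\bar V .
\]
After \(t_*\) we use \(|a_t|^2\le\theta_t|g_t|^2=-\frac{\mathrm d}{\mathrm dt}H(Y_t)\). The remaining energy and the terminal cost add up to at most \(H(Y_{t_*})\le L^{1/3}\bar V\). The total is at most \(2L^{1/3}\bar V\le CL^{1/3}\cJ(x)\).

\textbf{2. Lower bound.} We may assume \(L\ge64\). Consider a flow in the plane with \(G_t=\kappa_tI\), where \(1\le\kappa_t\le2\), and let
\[
H(y)=\tfrac12\bigl(L^{1/3}y_1^2+Ly_2^2\bigr),\qquad Y_0\in[1,2]^2 .
\]
By~\eqref{eq:Y}, if the second coordinate has been multiplied by \(\omega\in(0,1]\), then the first has been multiplied by \(\omega^{L^{-2/3}}\).

Look at the time when \(s=4L^{-1/3}\). By~\eqref{eq:clock}, \(\phi_t^2\ge s^2L=16L^{1/3}\). The first coordinate contributes at most \(4L^{1/3}\), so \(4L\omega^2\ge12L^{1/3}\) and \(\omega\ge L^{-1/3}\). The first coordinate is therefore still at least
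\[
\exp\bigl(-\tfrac13L^{-2/3}\log L\bigr)\ge e^{-1/(2e)}>\tfrac45 .
\]
Call its value \(v_0\). Since \(|\dot Y|^2\le2|a|^2\), the cost still to be paid is at least
\[
\min_{v\in\R}\Bigl\{\frac12L^{1/3}v^2+\frac{(v-v_0)^2}{4s}\Bigr\}=\frac{v_0^2L^{1/3}}{2(1+2sL^{1/3})}\ge\frac{L^{1/3}}{30}.
\]
Taking \(b=0\) and \(\bar y=(\frac32,\frac32)\) in Lemma~\ref{lem:local} gives the bound on the price.

For the Gaussian model, \(\Phi_{t\to1}(x)=\mu+((1-t)^2+t^2)^{-1/2}(x-t\mu)\); see~\cite[Section~4.5]{gll}. Thus \(\kappa_t=((1-t)^2+t^2)^{-1}\in[1,2]\) and \(Y_0=\mu+X_0\). Take \(\mu=R\bar y\) and let \(R\to\infty\). The cost of TOCFlow is homogeneous of degree two in \(Y_0\), so its expectation is at least \((1-o(1))R^2L^{1/3}/30\). Moving \(Y\) to the origin at constant velocity has expected cost at most \(\frac12\E|Y_0|^2=\frac94R^2+1\).
\end{proof}

\begin{remark}[Comparison with a constant step]
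TOCFlow does improve on every constant \(\theta\) that depends only on \(L\). For \(b=0\) and \(H(y)=\frac12qy^2\) on the line, such a step has cost ratio
\[
(1+q)\Bigl(e^{-2\theta q}+\frac\theta2\bigl(1-e^{-2\theta q}\bigr)\Bigr).
\]
Choosing \(q=L\) if \(\theta\ge L^{-1/2}\), and \(q=\sqrt L\) otherwise, shows that its price is at least \(c\sqrt L\).
\end{remark}

\subsection{Bounded price of Gauss--Newton guidance}

We evaluate the value function of the driftless problem along the GN trajectory. The distortion of the metric is of order \(s\), which is small enough for this function to absorb it.

\begin{proof}[Proof of Theorem~\ref{thm:gn}]
Put \(K=AA^\top\) and \(K_t=AG_t(Y_t)A^\top\), and define
\[
u_t\coloneqq(I+sK)^{-1}h(Y_t),\qquad v_t\coloneqq(I+sK_t)^{-1}h(Y_t),
\]
\[
E_t\coloneqq\tfrac12\ip{h(Y_t)}{u_t}=\tfrac12\bigl(|u_t|^2+s|A^\top u_t|^2\bigr).
\]
Solving the least-squares problem in Lemma~\ref{lem:prox} gives \(E_0=V\), and clearly \(E_1=H(Y_1)\). Under~\eqref{eq:gn} we have \(\frac{\mathrm d}{\mathrm dt}h(Y_t)=-K_tv_t\) and \(|a_t|^2=\ip{v_t}{K_tv_t}\). Hence
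\begin{align*}
\dot E_t+\tfrac12|a_t|^2&=\tfrac12\ip{u_t}{Ku_t}-\ip{u_t}{K_tv_t}+\tfrac12\ip{v_t}{K_tv_t}\\
&=\tfrac12|P_t^\top A^\top(u_t-v_t)|^2+\tfrac12\ip{A^\top u_t}{(I-G_t)A^\top u_t}.
\end{align*}
The definitions also give \((I+sK_t)(u_t-v_t)=sA(G_t-I)A^\top u_t\). Take the inner product with \(u_t-v_t\), drop the term \(|u_t-v_t|^2\), and divide by \(s\). With~\eqref{eq:metric} this yields
\[
|P_t^\top A^\top(u_t-v_t)|\le C\Lambda s\,|A^\top u_t| .
\]
Therefore
\[
\dot E_t+\tfrac12|a_t|^2\le C\Lambda s\,|A^\top u_t|^2\le C\Lambda E_t .
\]
Gr\"onwall's inequality gives \(\cC^{\mathrm{GN}}(x)\le e^{C\Lambda}V\), and \(V\le e^{2\Lambda}\cJ(x)\) by Lemma~\ref{lem:prox}.
\end{proof}

\end{document}
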